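# Average Sensitivity versus Dendrogram Purity in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical clustering should reflect the classes in a dataset, and it should change little when a random data point is deleted. We show that these goals conflict even for $n$ points from a mixture of two spherical Gaussians with constant separation, in dimension $d\ge C\log n$. Every algorithm whose leaves hold at most $m$ points, and whose expected dendrogram purity exceeds chance by a constant, has expected average sensitivity at least $\min\{d/m,\sqrt{d/m}\}$, up to a logarithmic factor. We then give a matching way to stabilize any algorithm on any dataset with a bounded number of classes. For $C\log n\le N\le n/5$, it nearly preserves the purity that the algorithm attains on random subsamples of $\Theta(N)$ points, and its average sensitivity is $O(\min\{N/m,\sqrt{N/m}\}\log n)$. In particular, for full dendrograms on a mixture with a large constant separation and $d=\lfloor n/5\rfloor$, the optimal average sensitivity is $\sqrt n$ up to logarithmic factors.

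## 1 Introduction

A hierarchical clustering is usually read as a statement about the population behind the data, for example that some cells share a type. This reading is doubtful if the tree is rearranged whenever one observation goes missing. Hara et al. (2024) studied the issue through average sensitivity, which for trees is the expected number of nodes whose split changes when a random point is deleted. They gave a divisive algorithm whose sensitivity bound is linear in the depth of the tree and has no explicit dependence on the dimension. Their experiments trace a trade-off between sensitivity and several measures of quality, including dendrogram purity, which compares the tree with ground-truth classes.

However, their analysis gives no guarantee on purity. It leaves open whether a better algorithm could have polylogarithmic sensitivity and still find the classes, at least on independent samples from an easy distribution.

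In this work, we show that this is impossible. Let

$$\psi(u)=\min\{u,\sqrt u\}.$$

Consider $n$ points from a mixture of two spherical Gaussians with constant separation in dimension $d\ge C\log n$. A tree that ignores the data has expected purity $1/2+o(1)$. We prove that any algorithm that beats this by a constant, with at most $m$ points per leaf, has expected average sensitivity $\Omega(\psi(d/(m\log n)))$. The running time is unrestricted.

For an illustration, take $d=\lfloor n/5\rfloor$ and a large constant separation. Splitting along the principal direction gives expected purity $0.99$. Yet an algorithm that outputs full dendrograms with sensitivity $o(\sqrt{n/\log n})$ has expected purity at most $1/2+o(1)$. If the leaves have $O(n/2^D)$ points, as in a balanced tree of depth $D$, the lower bound is $2^{D/2}$ up to a logarithmic factor. Thus the sensitivity of an informative balanced tree grows exponentially with its depth.

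We also show that this mixture is essentially the hardest example. Suppose that some algorithm, however unstable, attains a certain purity on random subsamples of $\Theta(N)$ points, where $C\log n\le N\le n/5$ and the number of classes is bounded. Using it as a black box, we cluster all $n$ points with almost the same purity and with average sensitivity $O(\psi(N/m)\log n)$, even under shared randomness. For a well-separated mixture $N=d$ suffices, so the two bounds match up to logarithmic factors.

## 2 Related Work

**Stable Hierarchical Clustering** Average sensitivity was developed for graph algorithms by Varma and Yoshida (2021). We use the definitions for trees given by Hara et al. (2024), but none of their theorems. Li et al. (2025) gave a stable algorithm for hierarchical $k$-median. They also proved lower bounds for single linkage and for a deterministic $k$-median algorithm. Those bounds concern particular algorithms on constructed inputs, whereas ours concerns all algorithms on random samples.

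**Lower Bounds for Stable Algorithms** Fleming and Yoshida (2026) and Yoshida and Zhang (2026) derived sensitivity lower bounds for constraint satisfaction from PCPs and locally testable codes. Chakraborty et al. (2026) studied the statistical cost of stability in mean estimation and regression. Our proof uses the fingerprinting method from differential privacy (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2021), which shows that an accurate output is correlated with the individual samples. Privacy lower bounds do not apply directly, because two random trees can differ in few nodes and still have total variation distance one. We therefore bound the correlation that each changed leaf can carry.

**Stabilization by Resampling** Soloff et al. (2024) proved that bagging (Breiman, 1996) stabilizes any bounded real-valued predictor, and Barber and Samworth (2026) treat general ensembles formed by averaging. Since trees cannot simply be averaged, we bag the position of each point relative to a small reference tree. To show that the positions can be drawn independently, we adapt the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

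## 3 Preliminaries

Logarithms are natural. We write $S-x$ and $S+x$ for deleting and adding an element. For discrete distributions, $d_{\rm TV}$ is the total variation distance and $h$ is the Hellinger distance, given by $h^2(\mu,\nu)=1-\sum_o\sqrt{\mu(o)\nu(o)}$. The metric $h$ does not increase under mappings, and $h^2$ is subadditive over product distributions. Also, $d_{\rm TV}\le\sqrt2\,h$ and $2h^2\le{\rm KL}$.

### 3.1 Hierarchical Clustering

A *hierarchical clustering* $T$ of a dataset $X$ is a finite ordered binary tree whose leaves are nonempty sets that partition $X$. One of the two subtrees of an internal node may be empty. Each node has an *address* $v\in\{0,1\}^*$. We let $T_v$ be the set of points below $v$, with $T_v=\emptyset$ if there is no such node. The nonempty sets $T_v$ are the *clusters*, and the address of a point is that of its leaf. We say that $T$ has *leaf size* $m$ if every leaf has at most $m$ points. A *dendrogram* has leaf size one.

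For $I\subseteq X$, the restriction $T|_I$ is the family of nonempty intersections of clusters with $I$. If $T$ is a dendrogram, this is an unordered binary tree with $2|I|-1$ clusters, which we call a *shape* on $I$.

### 3.2 Average Sensitivity

For trees $T$ over $X$ and $T'$ over $X-x$, the distance of Hara et al. (2024) counts the addresses at which the splits differ:

$$d_x(T,T')=\bigl|\{v: T_{v0}-x\ne T'_{v0}\ \text{ or }\ T_{v1}-x\ne T'_{v1}\}\bigr|.$$

The *average sensitivity* of a randomized algorithm $A$ on $X$ is

$$\frac1{|X|}\sum_{x\in X}\min\ \mathbf E\, d_x(T,T'),$$

where the minimum is over couplings of $T\sim A(X)$ and $T'\sim A(X-x)$. The average sensitivity *under shared randomness* uses the coupling in which both runs have the same seed, so it is at least as large. Points carry IDs that survive deletion, and both runs use the same parameters.

### 3.3 Dendrogram Purity

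Let $|X|=n$, and let $\sigma$ assign a class to each point. Choose distinct $y_1,y_2\in X$ uniformly, let $\Lambda$ be the smallest cluster containing both, and choose $y_3\in\Lambda$ uniformly. Put

$$U(T)=\Pr[\sigma_{y_1}=\sigma_{y_2}=\sigma_{y_3}],\qquad \kappa(X)=\Pr[\sigma_{y_1}=\sigma_{y_2}].$$

The *dendrogram purity* (Heller and Ghahramani, 2005) is ${\rm pur}(T)=U(T)/\kappa(X)$. With $K$ classes we have $\kappa(X)\ge1/K-1/n$. Given $y_1$, at most $j-1$ choices of $y_2$ have $|\Lambda|\le j$. Hence, for $\delta\in[0,1]$,

$$\Pr[|\Lambda|\le\delta n]\le\delta,\qquad \mathbf E\frac1{|\Lambda|}\le\frac{\log n}{n-1}.\tag{1}$$

### 3.4 Correlated Sampling

Let the seed hold an independent rate-one exponential variable $\xi_o$ for every possible outcome $o$. *Correlated sampling* from a finitely supported distribution $\mu$ returns the outcome that minimizes $\xi_o/\mu(o)$. The following guarantee is standard (cf. Kleinberg and Tardos, 2002).

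**Lemma 3.1.** *The returned outcome has law $\mu$. With a common seed, the outcomes for $\mu$ and $\nu$ differ with probability at most $2d_{\rm TV}(\mu,\nu)$.*

Indeed, both runs return $o$ with probability at least $\min\{\mu(o),\nu(o)\}/\sum_{o'}\max\{\mu(o'),\nu(o')\}$.

## 4 Average Sensitivity on Gaussian Mixtures

For $a>0$, the model ${\rm GM}(n,d,a)$ independently draws $\theta\sim\mathcal N(0,(a^2/d)I_d)$, uniform classes $\sigma_i\in\{\pm1\}$, and $z_i\sim\mathcal N(0,I_d)$. The dataset consists of

$$x_i=\sigma_i(\theta+z_i),\qquad i=1,\dots,n.$$

Given $\theta$, these are independent samples from $\frac12\mathcal N(\theta,I_d)+\frac12\mathcal N(-\theta,I_d)$. The norm of $\theta$ concentrates around $a$. An algorithm may know $n,d,a$, but it sees neither $\theta$ nor $\sigma$.

**Theorem 4.1.** *For all $a,\gamma>0$ there are $c,C>0$ such that the following holds for $n\ge C$, $d\ge C\log n$ and $1\le m\le n$. Let $A$ be a randomized algorithm whose outputs have leaf size $m$, and let $X\sim{\rm GM}(n,d,a)$. If $\mathbf E\,{\rm pur}(A(X))\ge1/2+\gamma$, then the expected average sensitivity of $A$ on $X$ is at least*

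$$c\cdot\psi\Bigl(\frac{d}{m\log n}\Bigr).$$

The intuition is that a single other point carries a signal of strength only $1/\sqrt d$ about the class of $x_i$. An accurate algorithm must combine many such signals, and then about $\sqrt d$ deletions move $x_i$. With large leaves, the algorithm can save by making the points of a leaf move together. The theorem limits this saving, however the leaves are chosen.

The bound is not caused by the left-to-right order used in $d_x$. The proof in Appendix A applies unchanged if we count only the leaves that must be discarded to make the two trees agree as unordered hierarchies.

## 5 Stabilizing an Arbitrary Algorithm

### 5.1 Algorithm Description

In this section, we turn any algorithm $B$ that outputs dendrograms into a stable one. Our algorithm draws a shape $\tau$ on a few reference points $R$, and then attaches each remaining point to $\tau$ independently.

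A shape on $R+y$ is specified by its restriction $\tau$ to $R$ and by the *position* of $y$, which is the cluster of $\tau$ that is the sibling of $\{y\}$. We learn the distribution of positions by running $B$ on random halves of a pool $Q\subseteq X$. For $F\subseteq X$, define

$$\mu_F=\text{the law of }B(S\cup F)|_F,\quad\text{where $S$ is a uniformly random subset of }Q.$$

The parameters are $n,N,m$ and an accuracy parameter $q$. We set

$$k=q^6,\qquad \ell=2k+q,\qquad H=\ell\log(2\ell),\qquad D=\lceil\log_2(8n/m)\rceil.$$

There are at most $e^H$ shapes on a set of at most $\ell$ points. Let $\hat\mu_F$ be the empirical distribution of $\lceil Ne^H\rceil$ independent samples from $\mu_F$, drawn with a part of the seed reserved for $F$.

The seed also gives each point two independent uniform priorities, which define two random orders, and an infinite random bit string. A *block* consists of all points whose strings share a given prefix of length $D$.

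**Algorithm 1: STABILIZE**

1. Let $Q$ be the first $4N$ points in the first order.
2. Choose $t\in\{k,\dots,2k-1\}$ uniformly, and let $R$ be the first $t$ points in the second order.
3. Draw $\tau\sim\hat\mu_R$ by correlated sampling.
4. For $y\notin R$, let $p_y(\cdot\mid\tau)$ be the law of the position of $y$ under $\hat\mu_{R+y}$, given that the restriction to $R$ is $\tau$. If this event has probability zero, use the position $R$.
5. Divide $X\setminus R$ into groups, by block if $m\le N$ and into singletons otherwise. For each group $G$, draw positions $(e_y)_{y\in G}$ from $\prod_{y\in G}p_y(\cdot\mid\tau)$ by correlated sampling, with separate exponential variables for each set $G$.
6. Return ${\rm Tree}(R)$, defined below.

For a cluster $e$ of $\tau$, the left subtree of ${\rm Tree}(e)$ is a trie on $\{y\notin R:e_y=e\}$. The trie splits a nonempty set by the next random bit until its depth in the trie is at least $D$ and it has at most $m$ points. The right subtree of ${\rm Tree}(e)$ is the leaf $e$ if $|e|=1$. Otherwise it is a node with subtrees ${\rm Tree}(e')$ and ${\rm Tree}(e'')$, where $e',e''$ are the children of $e$, sorted by their first points in the second order.

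### 5.2 Theoretical Properties

The following guarantee makes no distributional assumption.

**Theorem 5.1.** *For $\epsilon\in(0,1)$ and $K\ge2$ there are $q,C\le{\rm poly}(K/\epsilon)$ such that the following holds. Let $B$ be any randomized algorithm that outputs dendrograms, let $C\log n\le N\le n/5$, and let $1\le m\le n$. On every dataset $X$ of $n$ points, STABILIZE makes $O_{\epsilon,K}(nN)$ calls to $B$ and outputs a tree $T$ of leaf size $m$. Moreover:*

- *Its average sensitivity under shared randomness is at most $C\,\psi(N/m)\log n$.*
- *For every assignment of at most $K$ classes, $\mathbf E\,{\rm pur}(T)\ge\mathbf E\,{\rm pur}(B(X'))-\epsilon$. Here $X'\subseteq X$ is uniformly random given its size, and the size follows a distribution on $[N,5N]$ that depends only on $n,N,q$.*

Next, we apply this to a base algorithm that splits along the principal direction.

**Corollary 5.2.** *Fix $\gamma\in(0,1/2)$ and a sufficiently large constant $a$. There is $C$ such that the following holds for $n\ge C$, $C\log n\le d\le n/5$ and $1\le m\le n$. Among algorithms with leaf size $m$ and expected purity at least $1/2+\gamma$ on ${\rm GM}(n,d,a)$, the optimal expected average sensitivity is*

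$$\Omega\Bigl(\psi\Bigl(\frac d{m\log n}\Bigr)\Bigr)\quad\text{and}\quad O\Bigl(\psi\Bigl(\frac dm\Bigr)\log n\Bigr),$$

*with or without shared randomness.*

The corollary is obtained with $N=d$. Hence, for small fixed $\epsilon$, the dependence on $N$ and $m$ in Theorem 5.1 is optimal up to logarithmic factors.

## 6 Conclusions

We determined, up to logarithmic factors, the average sensitivity needed for nontrivial dendrogram purity on a well-separated mixture of two Gaussians with $C\log n\le d\le n/5$. The answer depends on the ratio between the number of samples needed to find the classes and the leaf size. The same rate is achievable on any dataset with a bounded number of classes. We did not optimize the dependence on $\epsilon$, and the logarithmic gap remains open.

## A Proof of Theorem 4.1

We identify points with their indices, and write $\sigma(I)=\sum_{i\in I}\sigma_i$ and $L=\log n$. The notation $\lesssim$ hides constants that depend only on $a$. Sections A.1 and A.2 show that the output is correlated with the noise vectors. Sections A.3 and A.4 bound this correlation in terms of the sensitivity.

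### A.1 From Purity to Correlation

Let $Y_T(r,r')$ be the largest cluster of $T$ that contains $r$ but not $r'$, or $\emptyset$ if there is none. Whether $i\in Y_T(r,r')$ depends only on $T|_{\{i,r,r'\}}$.

**Lemma A.1.** *Let $T=A(X)$ have expected purity at least $1/2+\gamma$, and let $n\ge6$. For independent uniform $r,r'\in[n]$,*

$$\mathbf E\bigl[\sigma_r\,\sigma(Y_T(r,r')-r)\bigr]\ge\frac{(\gamma/3)^6}{8}\,n-2.$$

*Proof.* Let $\beta=\max_I|\sigma(I)|/n$, where $I$ ranges over the clusters. The indicator that three signs $u,v,w$ agree is $(1+uv+uw+vw)/4$. Hence, in the experiment of Section 3.3,

$${\rm pur}(T)=\frac12+\frac{\mathbf E[\sigma_{y_1}\sigma_{y_3}]}{2\kappa(X)}\le\frac12+\frac32\,\mathbf E\frac{|\sigma(\Lambda)|}{|\Lambda|}\le\frac12+3\sqrt\beta.$$

The last step uses (1) with $\delta=\sqrt\beta$. By Jensen's inequality, $\mathbf E\beta^3\ge(\gamma/3)^6$.

Next, group the indices $r$ by the set $Y_T(r,r')$. This gives

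$$\Gamma:=\frac1{n^3}\sum_{r,r'}\sigma_r\,\sigma(Y_T(r,r'))=\frac1{n^3}\sum_{r'}\sum_Y\sigma(Y)^2\ge0,$$

where $Y$ ranges over the maximal clusters that avoid $r'$. We claim that $\Gamma\ge\beta^3/8-|\sigma([n])/n|^3$. We may assume $|\sigma([n])|<\beta n/2$, since otherwise the right side is nonpositive.

Take a cluster $I$ with $|\sigma(I)|=\beta n$. At least $\beta n/2$ points lie outside $I$. List them as $r'_1,r'_2,\dots$ in nondecreasing order of the size of the smallest cluster containing $I+r'_j$. The maximal cluster $Y\supseteq I$ that avoids $r'_j$ is contained in $I\cup\{r'_1,\dots,r'_{j-1}\}$. Thus $|\sigma(Y)|\ge\beta n/2$ for every $j\le\lceil\beta n/2\rceil$, which proves the claim.

Finally, $\mathbf E|\sigma([n])/n|^3\le1/n$, and the expectation in the lemma is at least $n\,\mathbf E\Gamma-1$. $\square$

### A.2 A Fingerprinting Identity

Let $\omega=a^2/(d+a^2)$ and $b_i=\omega\|x_i\|^2$. Both $b_i$ and $\|\theta\|^2$ are distributed as $(a^2/d)\chi^2_d$. Define

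$$W_i=\frac12\int_{-1}^1\frac{\exp\bigl(u\langle\theta,x_i\rangle+(1-u^2)b_i/2\bigr)}{\cosh\langle\theta,x_i\rangle}\,du.$$

Pairing $u$ with $-u$ shows that $0<W_i\le e^{b_i/2}$.

**Lemma A.2.** *For every bounded function $g$ of $x_i$ and $(\sigma_j,x_j)_{j\ne i}$,*

$$\mathbf E[\sigma_i g]=\omega\,\mathbf E\Bigl[g\,W_i\sum_{j\ne i}\langle x_i,z_j\rangle\Bigr].$$

*Proof.* Condition on $x_i=x$, and let $\rho_u=\mathcal N(u\omega x,\omega I_d)$ for $u\in[-1,1]$. The sign $\sigma_i$ is still uniform, and given $\sigma_i$, the vector $\theta$ has law $\rho_{\sigma_i}$.

Let $f(\theta)=\mathbf E[g\mid\theta,x_i=x]$. Further conditioning on $\sigma_i$ does not change this expectation. Given $\theta$, the vectors $\sigma_jx_j$ for $j\neq i$ are independent $\mathcal N(\theta,I_d)$ vectors, independent of their signs. Differentiating their density gives

$$\nabla f(\theta)=\mathbf E\Bigl[g\sum_{j\ne i}z_j\Bigm|\theta,x_i=x\Bigr],$$

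which is bounded. Therefore

$$\mathbf E[\sigma_ig\mid x_i=x]=\frac{\mathbf E_{\rho_1}f-\mathbf E_{\rho_{-1}}f}2=\frac\omega2\int_{-1}^1\mathbf E_{\rho_u}\langle x,\nabla f\rangle\,du.$$

We have $d\rho_u/d\rho_0=\exp(u\langle\theta,x\rangle-u^2b_i/2)$. So $W_i$ is the density of $\frac12\int_{-1}^1\rho_u\,du$ with respect to $(\rho_1+\rho_{-1})/2$, which is the law of $\theta$ given $x_i=x$. Changing measure and averaging over $x$ proves the identity. $\square$

### A.3 Concentration

For an index $r$ and sets $I,J\subseteq[n]$, define

$$\Phi(I,J)=\sum_{i\in I-r}\ \sum_{j\in J-i}W_i\langle x_i,z_j\rangle.$$

We write $\Phi(I,j)$ when $J=\{j\}$.

Given $X$, draw $T\sim A(X)$. Then draw each $T^j\sim A(X-x_j)$ from an optimal coupling, conditionally on $T$. Given $(\theta,\sigma,z)$, the law of $T^j$ does not involve $z_j$. Hence

$$z_j\text{ is independent of }\bigl(\theta,\sigma,(z_i)_{i\ne j},T^j\bigr).\tag{2}$$

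**Lemma A.3.** *With probability at least $1-n^{-10}$, the following hold for every $r$.*

1. *For all $I,J\subseteq[n]$, $\ |\Phi(I,J)|\lesssim|I|\sqrt{dL|J|}+|J|\sqrt{dL|I|}+L|I||J|$.*
2. *For all $j$ and all clusters $I$ of $T^j$, $\ |\Phi(I,j)|\lesssim\sqrt{dL|I|}+L|I|$.*

*Proof.* With suitable constants, each of the finitely many families of bounds below fails with probability at most $n^{-11}$. Since $d\ge CL$, chi-squared and Gaussian tail bounds give $W_i\lesssim1$, $\|\theta\|\lesssim1$ and $|\langle\theta,z_j\rangle|\lesssim\sqrt L$ for all $i,j$.

A $p\times p'$ standard Gaussian matrix has operator norm above $\sqrt p+\sqrt{p'}+u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). Let $Z_I$ be the matrix with columns $z_i$ for $i\in I$. There are at most $n^p$ sets of size $p$, so a union bound gives

$$\|Z_I\|\lesssim\sqrt d+\sqrt{L|I|}\quad\text{for all }I.$$

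Let $I,J$ be disjoint, and condition on $Z_I$. The projection of $Z_J$ onto the column space of $Z_I$ is, in an orthonormal basis, a standard Gaussian matrix with at most $|I|$ rows and $|J|$ columns. Another union bound gives $\|Z_I^\top Z_J\|\lesssim\|Z_I\|\sqrt{L(|I|+|J|)}$ for all disjoint $I,J$. Letting the smaller set play the role of $I$, we obtain

$$\|Z_I^\top Z_J\|\lesssim\sqrt{dL(|I|+|J|)}+L\sqrt{|I||J|}.$$

Since $x_i=\sigma_i(\theta+z_i)$, for disjoint sets we have

$$|\Phi(I,J)|\lesssim\sqrt L\,|I||J|+\sqrt{|I||J|}\,\|Z_I^\top Z_J\|.$$

This proves the first claim for disjoint sets. The general case follows from $\Phi(I,J)=4\,\mathbf E_S\Phi(I\cap S,J\setminus S)$, where $S$ is a uniform subset of $[n]$.

For the second claim, write $\Phi(I,j)=\langle v,z_j\rangle$ with $v=\sum_{i\in I-r}W_ix_i$. There are at most $2n^3$ choices of $(r,j,I)$. By (2) and a union bound, all of them satisfy $|\langle v,z_j\rangle|\lesssim\sqrt L\|v\|$. It remains to note that

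$$\|v\|\lesssim|I|+\sqrt{|I|}\,\|Z_I\|\lesssim\sqrt{d|I|}+\sqrt L\,|I|.\qquad\square$$

### A.4 Charging the Correlation to Changed Leaves

Let $\delta_j=d_{x_j}(T,T^j)$. A leaf of $T$ or $T^j$ at address $v$ is *kept* for $j$ if $v$ is a leaf in both trees and $T_v-j=T^j_v$. Every other leaf, except a possible leaf $\{j\}$ of $T$, is *changed* for $j$.

**Lemma A.4.** *Each of $T$ and $T^j$ has at most $2\delta_j$ changed leaves. The two trees have the same restriction to the points other than $j$ in kept leaves.*

*Proof.* Let $v$ be a changed leaf of one of the trees. If $T_v-j\ne T^j_v$, the distance counts the parent of $v$. Otherwise these sets are equal and nonempty, and $v$ is internal in the other tree, so the distance counts $v$. For any address $u$, at most two of $u,u0,u1$ are leaves of a given tree. This proves the first claim. The second holds because these points have the same addresses in both trees. $\square$

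*Proof of Theorem 4.1.* Let $\hat s=\frac1n\sum_j\delta_j$. Then $s=\mathbf E\hat s$ is the expected average sensitivity, which we may assume is finite. Choose $r,r'\in[n]$ uniformly and independently of each other and of everything else. Put $Y=Y_T(r,r')$ and $Y^j=Y_{T^j}(r,r')$, with $Y^j=\emptyset$ if $j\in\{r,r'\}$. Define

$$\Delta=\sum_j\bigl(\Phi(Y,j)-\Phi(Y^j,j)\bigr).$$

For fixed $r,r'$ and each $i\ne r$, apply Lemma A.2 to $g=\sigma_r\Pr[i\in Y\mid X]$. By (2), $\mathbf E[\sigma_r\Phi(Y^j,j)]=0$. Lemma A.1 therefore gives

$$\frac{(\gamma/3)^6}8\,n-2\le\omega\,\mathbf E[\sigma_r\Delta]\le\frac{a^2}d\,\mathbf E|\Delta|.\tag{3}$$

Let $P$ be the set of $j$ such that $r$ or $r'$ equals $j$ or lies in a leaf of $T$ that is changed for $j$. By Lemma A.4, $\mathbf E|P|\le2+4ms$. For $j\notin P$, the sets $Y$ and $Y^j$ are unions of leaves, and by the same lemma they contain the same kept leaves. The contributions of these leaves to $\Delta$ cancel, and $\Phi(\{j\},j)=0$.

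For a leaf $I$ of $T$, let $P_I$ be the set of $j\notin P$ for which $I$ is changed. Then

$$\Delta=\sum_{\substack{I\subseteq Y\\ \text{leaf of }T}}\Phi(I,P_I)\ -\sum_{j\notin P}\ \sum_{\substack{I\subseteq Y^j\\ \text{changed leaf of }T^j}}\Phi(I,j)\ +\ \Phi(Y,P)\ -\sum_{j\in P}\Phi(Y^j,j).$$

Suppose that the event of Lemma A.3 holds. We have $\sum_I|P_I|\le2n\hat s$ and $\sum_I|I|^2\le nm$. By Cauchy–Schwarz, $\sum_I|I|\sqrt{|P_I|}\le n\sqrt{2m\hat s}$. The second term has at most $2n\hat s$ summands. So the first two terms have absolute value

$$\lesssim n\sqrt{dLm\hat s}+n\hat s\sqrt{dLm}+nLm\hat s.$$

Since $|Y|,|Y^j|,|P|\le n$, the last two terms have absolute value $\lesssim n\sqrt{dL|P|}+nL|P|$.

To handle the complementary event, note that $|\Delta|\le\sum_{i\ne j}W_i|\langle x_i,z_j\rangle|$ always. We have $\mathbf EW_i^4\le(1-4a^2/d)^{-d/2}\lesssim1$ and $\mathbf E\langle x_i,z_j\rangle^4\lesssim d^2$, so $\mathbf E\Delta^2\lesssim n^4d$. By Cauchy–Schwarz, this event contributes $\lesssim\sqrt d$ to $\mathbf E|\Delta|$.

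Substitute these bounds into (3), apply Jensen's inequality, and divide by $n$. With $u=d/(mL)$, we obtain

$$\gamma^6\lesssim\frac1n+\sqrt{\frac Ld}+\frac Ld+\sqrt{\frac su}+\frac s{\sqrt u}+\frac su.$$

For large $C$, the first three terms can be absorbed into the left side. One of the last three is then at least a positive constant depending only on $a$ and $\gamma$. Hence $s\ge c\min\{u,\sqrt u\}$. $\square$

## B Proof of Theorem 5.1

We take $q=\lceil(C_0K/\epsilon)^2\rceil$ for a large absolute constant $C_0$. By choosing $C$ large enough, we have $N\ge q^{24}\ge\ell$ and $N\ge4\log_2n$. Let $\eta=H/N$. Constants in $O(\cdot)$ are absolute in this section.

### B.1 Stability of the Bagged Distributions

We start with a standard consequence of the chain rule for information.

**Lemma B.1.** *Let $S$ be a uniform subset of a finite set $V$. Let $\zeta$ be a random variable on the same probability space with law $\nu$ and at most $e^H$ values. Let $\nu_y^0$ and $\nu_y^1$ be its laws given $y\notin S$ and $y\in S$. Then*

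$$\sum_{y\in V}\bigl(h^2(\nu_y^0,\nu)+h^2(\nu_y^1,\nu)\bigr)\le H.$$

*Proof.* Since $2h^2\le{\rm KL}$, the term for $y$ is at most the mutual information between $\zeta$ and $1[y\in S]$. These indicators are independent, so the sum is at most the mutual information between $\zeta$ and $S$, which is at most $H$. $\square$

**Lemma B.2.** *Fix a nonempty $F\subseteq X$ with $|F|\le\ell$.*

1. *For every pool, $\mathbf E\,h^2(\hat\mu_F,\mu_F)\le\eta$.*
2. *Let $|Q^+|=4N+1$, and let $x,x'$ be distinct uniform points of $Q^+$. If $\mu_F$ and $\mu'_F$ use the pools $Q^+-x'$ and $Q^+-x$, then $\mathbf E\,h^2(\mu_F,\mu_F')\le\eta$.*
3. *If $Q$ is a uniform $4N$-subset of $X$ and $y\in X\setminus F$ is uniform and independent of $Q$, then $\mathbf E\,h^2(\mu_F,\mu_{F+y}|_F)\le\eta$.*

*Proof.* For the first claim, use $h^2(\hat\mu_F,\mu_F)\le\sum_\tau(\hat\mu_F(\tau)-\mu_F(\tau))^2/\mu_F(\tau)$. Each of the at most $e^H$ terms has expectation at most $1/(Ne^H)$.

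For the other claims, apply Lemma B.1 to $\zeta=B(S\cup F)|_F$. With $V=Q^+$, the two laws in the second claim are $\nu^0_{x'}$ and $\nu^0_x$. The triangle inequality through $\nu$ gives the bound $4H/(4N+1)\le\eta$.

For the third claim, we sum over $y$. If $y\in Q$, the two laws are $\nu$ and $\nu_y^1$ for $V=Q$, so these terms sum to at most $H$. If $y\notin Q$, they are $\nu_y^0$ and $\nu_y^1$ for $V=Q+y$. For uniform $y\in X\setminus Q$, the point $y$ is uniform in $V$ given $V$. So these terms have expected sum at most $(n-4N)\cdot2H/(4N+1)$. The total is at most $Hn/(2N)$, and $|X\setminus F|\ge n/2$. $\square$

### B.2 Average Sensitivity

Let $x\in X$ be uniform. We use primes for the run on $X-x$ with the same seed.

**Lemma B.3.** *We have $\mathbf E\,d_x(T,T')\le{\rm poly}(q)\,\psi(N/m)\log n$.*

*Proof.* There are $2^D\le16n/m$ blocks, each of expected size at most $m/8$. By a Chernoff bound, all blocks have size at most $\max\{m,4\log_2n\}$, except with probability $O(n^{-3})$. Call this event $\mathcal E$.

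Condition on all randomness except the bits after position $D$. In a block of $b$ points, the expected number of prefixes of length $D+i$ shared by at least two points is at most $\min\{2^i,b^22^{-i}\}$. These bounds sum to $O(b)$. There are $O(k)$ tries and $O(k)$ nodes outside them. Hence the expected number of nodes of $T$ and $T'$ that meet this block is

$$O\bigl(kD+kb\cdot1[b>m]\bigr).\tag{4}$$

On $\mathcal E$, this is $O(k\log n)$. Summing (4) over the blocks also shows that the complement of $\mathcal E$ contributes $O(k/n)$ to $\mathbf E\,d_x(T,T')$.

**Case $m>N$.** On $\mathcal E$, every trie leaf has depth exactly $D$, and both trees have $O(kn/m)$ nodes. If $x\notin Q\cup R$, every other point keeps its position and address, so the distance is zero. Since $\Pr[x\in Q\cup R]\le5N/n$, the expected distance is $O(kN/m)$.

**Case $m\le N$.** If $(R,\tau)\ne(R',\tau')$, call every block *affected*. Otherwise, call a block affected if it contains $x$ or a point whose position changes. Points in unaffected blocks keep their addresses. So every address counted by $d_x$ is a node of $T$ or $T'$ that meets an affected block. Being affected does not depend on the bits after position $D$. By (4), it suffices to show that the expected number of affected blocks is $O(k+\sqrt{HN/m})$.

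The event $x\in R$ contributes at most $(2k/n)2^D=O(k)$. The block of $x$ contributes one. If $x\notin Q\cup R$, no other block is affected.

Now condition on $x\in Q$, which has probability $4N/n$. The new pool replaces $x$ by the next point in the first order. So the two pools are as in Lemma B.2(2), and each is a uniform $4N$-subset of $X$ independent of $R$. All quantities below are taken to be zero when $x\in R$.

By Lemmas 3.1 and B.2, $\Pr[\tau\ne\tau']=O(\sqrt\eta)$. This accounts for $O(2^D\sqrt\eta)$ affected blocks in expectation.

Fix $x$, the pools, $R$ and the empirical distributions. For $y\notin R+x$, let $\pi_y$ be the law of $(\tau,e_y)$, viewed as a shape on $R+y$. It has the same conditional laws given $\tau$ as $\hat\mu_{R+y}$. Hence $h(\pi_y,\hat\mu_{R+y})=h(\hat\mu_R,\hat\mu_{R+y}|_R)$, and

$$h(\pi_y,\mu_{R+y})\le h(\hat\mu_R,\mu_R)+h(\mu_R,\mu_{R+y}|_R)+2h(\hat\mu_{R+y},\mu_{R+y}).$$

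The same holds with primes. The three parts of Lemma B.2 now give

$$\mathbf E\sum_yh^2(\pi_y,\pi_y')=O(n\eta).\tag{5}$$

Let $h_y(\tau)$ be the Hellinger distance between $p_y(\cdot\mid\tau)$ and $p'_y(\cdot\mid\tau)$. Expanding the definition of $h$ gives

$$h^2(\pi_y,\pi_y')=h^2(\hat\mu_R,\hat\mu_R')+\sum_\tau\sqrt{\hat\mu_R(\tau)\hat\mu'_R(\tau)}\;h_y(\tau)^2.$$

Both runs choose a given $\tau$ with probability at most $\sqrt{\hat\mu_R(\tau)\hat\mu'_R(\tau)}$. Thus (5) implies

$$\mathbf E\Bigl[1[\tau=\tau']\sum_yh_y(\tau)^2\Bigr]=O(n\eta).$$

Given $\tau=\tau'$, Lemma 3.1 and subadditivity show that the positions in a group $G\not\ni x$ change with probability at most $2\sqrt2\,(\sum_{y\in G}h_y(\tau)^2)^{1/2}$. By the Cauchy–Schwarz and Jensen inequalities, this accounts for $O(\sqrt{2^Dn\eta})$ affected blocks. Removing the conditioning, the event $x\in Q\setminus R$ contributes

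$$\frac{4N}n\cdot O\bigl(2^D\sqrt\eta+\sqrt{2^Dn\eta}\bigr)=O\bigl(\sqrt{HN/m}\bigr).\qquad\square$$

### B.3 Purity Guarantee

Let $r_1,\dots,r_\ell$ be the first $\ell$ points in the second order, and let $R_i=\{r_1,\dots,r_i\}$. Let $X^*=S\cup R_\ell$ for a uniform subset $S$ of $Q$, and let $T^*=B(X^*)$. The next lemma says that $T$ and $T^*$ look alike on a few random points.

**Lemma B.4.** *Let $I$ and $I^*$ be uniform $q$-subsets of $X$ and $X^*$, respectively. The laws of $(I,T|_I)$ and $(I^*,T^*|_{I^*})$ have total variation distance $O(1/q)$.*

*Proof.* By symmetry, we may take $I^*=\{r_{t+1},\dots,r_{t+q}\}$. We may also take $I=I^*$, at a cost of $2kq/n$, which bounds the probability that a uniform $I$ meets $R$. Let $\tau_i=T^*|_{R_i}$. For $j>i$, let $E_{i,j}$ be the position of $r_j$ in $T^*|_{R_i+r_j}$.

*Positions rarely coincide.* Suppose that two leaves of a shape on $i+2$ points have the same position relative to the other $i$ points. Then they are siblings, or one is the sibling of the other's parent. There are at most $2(i+2)$ such pairs. The $r_j$ are exchangeable given $T^*$, so $\Pr[E_{i,j}=E_{i,j'}]\le4/(i+1)$ for $j\ne j'$.

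Hence the entries of $E=(E_{t,t+1},\dots,E_{t,t+q})$ are distinct, except with probability $2q^2/k$. When they are distinct, $\tau_{t+q}$ is obtained from $\tau_t$ by attaching each new point directly above its position. The same rule produces $T|_{R\cup I}$ from $\tau$ and $(e_y)_{y\in I}$ when these positions are distinct. It therefore suffices to compare $(\tau_t,E)$ with $(\tau,(e_y)_{y\in I})$, given $t$ and $\mathcal G=(Q,r_1,\dots,r_\ell)$.

*Positions are nearly independent.* Write ${\rm Ent}$ for Shannon entropy, and let

$$\phi_i={\rm Ent}(E_{i,i+1}\mid\tau_i,\mathcal G)\in[0,\log(2\ell)].$$

Fix $t$. Given $\tau_t$, the shape $\tau_{t+q}$ has at most $(2\ell)^q$ possible values, and it is determined by $E$ unless two entries coincide. The chain rule gives

$$\sum_{i=0}^{q-1}\phi_{t+i}={\rm Ent}(\tau_{t+q}\mid\tau_t,\mathcal G)\le{\rm Ent}(E\mid\tau_t,\mathcal G)+\frac{2q^3\log(2\ell)}k.$$

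By exchangeability, every entry of $E$ has conditional entropy $\phi_t$. So the expected KL divergence of the conditional law of $E$ from the product of its marginals is

$$q\phi_t-{\rm Ent}(E\mid\tau_t,\mathcal G)\le\sum_{i=0}^{q-1}(\phi_t-\phi_{t+i})+\frac{2q^3\log(2\ell)}k.$$

When we average over $t\in\{k,\dots,2k-1\}$, the $i$-th difference telescopes to at most $i\log(2\ell)/k$. The average divergence is thus at most $3q^3\log(2\ell)/k=O(q^{-2})$. By Pinsker's inequality, drawing the entries of $E$ independently given $(t,\tau_t,\mathcal G)$ changes the joint law by $O(1/q)$.

*The algorithm uses nearly the same marginals.* Given $\mathcal G$, the shape $\tau_\ell$ has law $\mu^*=\mu_{R_\ell}$. Let $F$ be $R$ or $R+y$ with $y\in I$. Add the points of $R_\ell\setminus F$ to $F$ one at a time. Each is uniform outside the current set and independent of $Q$. Parts 1 and 3 of Lemma B.2 give

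$$\mathbf E\,d_{\rm TV}(\hat\mu_F,\mu^*|_F)\le(\ell+1)\sqrt{2\eta}.$$

For any two laws $p,p'$ of a pair $(\tau,e)$, the triangle inequality gives

$$\mathbf E_{\tau\sim p}\,d_{\rm TV}\bigl(p(\cdot\mid\tau),p'(\cdot\mid\tau)\bigr)\le2d_{\rm TV}(p,p'),$$

however conditioning on null events is defined. Replace the $q$ conditional laws, and then the law of $\tau_t$, by those used in the algorithm. This costs at most $(2q+1)(\ell+1)\sqrt{2\eta}$, which is $O(1/q)$ since $N\ge q^{24}$. $\square$

Next, we show that a few random points suffice to estimate $U$.

**Lemma B.5.** *For any hierarchical clustering $T$ of at least $q$ points and a uniform $q$-subset $I$,*

$$|\mathbf E\,U(T|_I)-U(T)|\le\frac{2\log q}{q-1}.$$

*Proof.* In the experiments that define $U(T)$ and $\mathbf E\,U(T|_I)$, the pair $(y_1,y_2)$ has the same law. Given this pair and the event $y_3\notin\{y_1,y_2\}$, the point $y_3$ is uniform on $\Lambda\setminus\{y_1,y_2\}$ in both experiments. For every pair, the event $y_3\in\{y_1,y_2\}$ is at least as likely in the restricted experiment. There its overall probability is at most $2\log q/(q-1)$ by (1). $\square$

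*Proof of Theorem 5.1.* The leaf size holds by construction. The algorithm computes at most $n$ empirical distributions, each with $\lceil Ne^H\rceil$ calls to $B$. Lemma B.3 gives the sensitivity bound.

Lemmas B.4 and B.5 give $\mathbf E\,U(T)\ge\mathbf E\,U(T^*)-O(\log q/q)$. We always have $|X^*|\le5N$, and Hoeffding's inequality gives $|X^*|\ge N$ except with probability $e^{-N/2}$. Let $X'$ be $X^*$ conditioned on this event. By symmetry, it is uniform given its size, and the law of its size depends only on $n,N,q$.

Let $p$ and $p'$ be the vectors of class proportions in $X$ and $X'$. The variance bound for sampling without replacement gives $\mathbf E\|p-p'\|^2\le1/N$. Also $\kappa(X)=\|p\|^2+O(1/N)$, and likewise for $X'$. Hence $\mathbf E|\kappa(X')-\kappa(X)|=O(N^{-1/2})$, and

$$\kappa(X)\,\mathbf E\,{\rm pur}(T)\ge\kappa(X)\,\mathbf E\,{\rm pur}(B(X'))-O(\log q/q).$$

Since $\kappa(X)\ge1/(2K)$, the loss in purity is $O(K\log q/q)\le\epsilon$. $\square$

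## C Proof of Corollary 5.2

The lower bound is Theorem 4.1. For the upper bound, let $B$ form the matrix $M$ whose rows are the data points. It splits the points according to whether their entries in a top left singular vector are positive, and it completes each side to a dendrogram arbitrarily.

**Lemma C.1.** *For $a>12$ and $j\ge d\ge6$, the expected purity of $B$ on ${\rm GM}(j,d,a)$ is at least $1-144/a-2e^{-\Omega(d)}$.*

*Proof.* We have $M=\sigma\theta^\top+Z$ for a $j\times d$ standard Gaussian matrix $Z$. Except with probability $2e^{-\Omega(d)}$, both $\|Z\|\le3\sqrt j$ and $\|\theta\|\ge a/2$ hold. Assume that they do.

The rank-one truncation $\hat M$ of the singular value decomposition satisfies $\|\hat M-M\|\le\|Z\|$, so $\|\hat M-\sigma\theta^\top\|\le6\sqrt j$. The vector $v=\hat M\theta/\|\theta\|^2$ is a multiple of the singular vector used by $B$, and $\|v-\sigma\|\le12\sqrt j/a$. Hence the set $J=\{i:\sigma_iv_i\le0\}$ has size at most $\delta j$, where $\delta=144/a^2$. Outside $J$, two points are on the same side exactly when they have the same class.

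If $\sigma_{y_1}=\sigma_{y_2}\ne\sigma_{y_3}$ in the experiment of Section 3.3, then one of the three points lies in $J$. By (1), this has probability at most $2\delta+2\sqrt\delta$. Since $\kappa\ge1/3$, the purity is at least $1-12\sqrt\delta=1-144/a$. $\square$

*Proof of Corollary 5.2.* Let $\epsilon=(1/2-\gamma)/3$ and $a\ge144/\epsilon$. Apply Theorem 5.1 to $B$ with $K=2$ and $N=d$. Given its size $j\ge d$, the subsample $X'$ is distributed as ${\rm GM}(j,d,a)$. By Lemma C.1, for large $C$ the expected purity of STABILIZE is at least $1-3\epsilon=1/2+\gamma$. Its average sensitivity under shared randomness is $O(\psi(d/m)\log n)$ on every dataset. $\square$
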